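# Greed can be frugal: correspondence recovery for unlabeled linear regression from a near-minimal number of entries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model $\mathbf Y=\mathbf\Pi^*\mathbf X\mathbf B^*+\mathbf W$, where $\mathbf X$ is an $n\times p$ Gaussian matrix and both the selection matrix $\mathbf\Pi^*$ and the $p\times m$ signal $\mathbf B^*$ are unknown. Zhang and Li (UAI 2023) recover the correspondence of a single row at constant signal-to-noise ratio (SNR). They need stable rank $r\gg\log^4n$ and $n\gtrsim p\log^6n$, and their estimator reads all of the data. We give a greedy estimator that needs only $r\gtrsim(1+p/n)\log n$, tolerates any fixed fraction of mismatched rows below one, and reads only part of the data. To match $k$ prescribed rows it reads

$$\widetilde O\Big(m+\frac{p(n+p)}{r}+\sqrt{np(k+p)}\Big)$$

entries, and for one row this is also its running time. For $m\lesssim n+p$ we prove that this count is optimal up to logarithmic factors among all adaptive estimators. Both bounds extend to vanishing SNR.

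## 1 INTRODUCTION

Re-pairing two files whose link has been lost is an old statistical task, known as the broken sample problem [DeGroot and Goel, 1980]. It arises when databases are merged and when an anonymized table is linked to a public one. In both situations the tables may be very large while only a few records are of interest.

A standard model is the unlabeled linear regression

$$\mathbf Y=\mathbf\Pi^*\mathbf X\mathbf B^*+\mathbf W,$$

in which $\mathbf\Pi^*$ assigns a row of $\mathbf X$ to each row of $\mathbf Y$, not necessarily injectively. Zhang and Li [2023a] introduced partial recovery in this model as a way to save computation. We determine how much can be saved, and under which conditions.

**Related work.** The case $m=1$ is studied by Unnikrishnan et al. [2018] and Pananjady et al. [2018]. Zhang et al. [2022] show that a large stable rank lowers the SNR requirement. Slawski et al. [2020] allow selection matrices with few mismatches. The closest result is Theorem 4 of Zhang and Li [2023a], which concerns the greedy rule $\operatorname{argmax}_j(\mathbf Y\mathbf Y^\top\mathbf X\mathbf X^\top)_{ij}$. For permutations, Zhang and Li [2023b] reach smaller stable ranks, but only with a growing SNR.

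Two recent papers treat completely shuffled data. Niu et al. [2026] give a polynomial-time algorithm when $\mathbf B^*$ is a multiple of an orthogonal matrix and the correlation exceeds an explicit constant. Wang and Hu [2026] obtain information-theoretic thresholds for an unknown Gaussian law by searching over matchings. Their results need no correctly placed rows, so ours do not imply them. They do require a bijection, and they use the entire data set.

Reading few coordinates is a familiar idea in inner product and nearest neighbor search [Liu et al., 2018, LeJeune et al., 2019] and in regression with limited attributes [Hazan and Koren, 2012]. In the former the query vector is known, and in the latter the pairing is known. Here one budget must pay both for learning the signal and for the search.

Our estimator borrows norm-proportional column sampling from Drineas et al. [2006] and sign-weighted averages from one-bit sensing [Plan and Vershynin, 2013]. Thresholded comparisons with matched rows also appear in the seeded step of Niu et al. [2026]. Splitting mismatched rows into three independent classes follows Pananjady et al. [2018].

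Our contributions are the following.

- We obtain the conclusion of Zhang and Li's Theorem 4 with all four of its hypotheses weakened and with an exponentially small failure probability (Theorem 4(a)).
- Under the same weakened hypotheses, we recover the correspondence from a random block of the data. For a single row this gives a sublinear running time (Theorem 4(b)).
- We prove a lower bound for all adaptive estimators. For $m\lesssim n+p$ it matches the upper bound, up to logarithms, in the dimensions, the stable rank, the SNR and the number of requested rows (Theorem 1).

**Notations.** We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on the parameter $\alpha$ below, and in the lower bound on $s_0$. Throughout, $n$ exceeds such a constant. The notation $\widetilde O$ hides powers of $L=\log(npm)$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. The rows of $\mathbf X,\mathbf Y,\mathbf W$, written as column vectors, are $x_j,y_i,w_i$. Finally,

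$$\mathsf{srank}(\mathbf B^*)=\|\mathbf B^*\|_{\rm F}^2/\|\mathbf B^*\|^2,\qquad \mathsf{SNR}=\|\mathbf B^*\|_{\rm F}^2/(m\sigma^2).$$

## 2 PROBLEM SETTING

The data satisfy

$$y_i=\mathbf B^{*\top}x_{\pi^*(i)}+w_i,\qquad i\in[n],$$

with independent $x_j\sim\mathsf N(0,\mathbf I_p)$ and $w_i\sim\mathsf N(0,\sigma^2\mathbf I_m)$, where $\sigma\ge0$. The map $\pi^*:[n]\to[n]$ is deterministic and may have arbitrary multiplicities. Let $h$ be the number of $i$ with $\pi^*(i)\ne i$. For a fixed $\alpha\in(0,1)$, let $\mathcal P$ be the class of instances with

$$\mathsf{srank}(\mathbf B^*)\ge r,\qquad \mathsf{SNR}\ge s,\qquad h\le(1-\alpha)n .$$

Necessarily $r\le\min(p,m)$.

An estimator receives a set $I$ of $k\ge1$ target rows and must return $\pi^*(i)$ for $i\in I$. It reads entries of $\mathbf X$ and $\mathbf Y$ one at a time. It may randomize, and it may choose each entry on the basis of what it has seen.

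The results are expressed through

$$\kappa=1+\frac1s,\qquad \mu=\frac1r+\frac\kappa m,\qquad \nu=\frac1r+\frac{\kappa^2}m,\qquad \theta=\mu+\frac pn\,\nu,\qquad \tau=\kappa(k+\kappa p),$$

and

$$Q^*=np\,\theta+\sqrt{np\,\tau}+\tau. \tag{1}$$

For constant $s$ these simplify to

$$\theta\asymp\frac{1+p/n}{r},\qquad Q^*\asymp\frac{p(n+p)}r+\sqrt{np(k+p)}.$$

*Table 1: Guarantees at constant SNR with $\mathbf B^*$ unknown.*

| | Stable rank | Sample number | $h/n$ | Selection matrices | Entries read for one row |
|---|---|---|---|---|---|
| Zhang and Li [2023a] | $r\gg\log^4n$ | $n\gtrsim p\log^6n$ | $\le c_0$ | yes | $n(p+m)$ |
| Zhang and Li [2023b] | $r\gg\log^4n$ | $n\gg p\log^5n$ | $\le c_0$ | no | $n(p+m)$ |
| Theorem 4 | $r\gtrsim\log n$ | $n\gtrsim (p/r)\log n$ | $\le1-\alpha$ | yes | $\widetilde O(m+p(n+p)/r+p\sqrt n)$ |

### 2.1 MINI-MAX LOWER BOUND

We begin with the benchmark against which the estimators are measured.

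**Theorem 1.** *Fix $s_0>0$. Assume $s\le s_0$ and $L\le r\le\min(p,m)/20$. Suppose an estimator reads at most $Q$ entries and satisfies $\mathbb P(\widehat\pi(i)=\pi^*(i))\ge1/2$ for each $i\in I$ and each instance in $\mathcal P$. Then*

$$\theta\lesssim L^4\qquad\text{and}\qquad Q\gtrsim Q^*/L^4 .$$

No restriction is placed on computation. The proof is in Section 5.

## 3 ORACLE CASE ESTIMATOR

We first suppose that $\mathbf B^*$ is known. This case shows why most columns of $\mathbf X$ can be skipped, and it supplies a lemma needed later.

> **Algorithm 1** (oracle estimator).
>
> **Input:** $\mathbf B^*$, access to $\mathbf X$ and $\mathbf Y$, and a fraction $f\in(0,1]$.
>
> Draw a diagonal $p\times p$ matrix $\mathbf P$ with i.i.d. Bernoulli$(f)$ diagonal entries, and put $u_j=\mathbf B^{*\top}\mathbf Px_j$.
>
> **Output:** $\widehat\pi(i)=\operatorname{argmax}_j\langle u_j,y_i\rangle$ for $i\in I$.

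**Theorem 2.** *There is a constant $C$ such that the following holds whenever $\Lambda\ge\log n$ and $C\Lambda\mu\le f\le1$. With probability at least $1-e^{-\Lambda}$, Algorithm 1 is correct for all $i\in I$ and reads at most $2fnp$ entries of $\mathbf X$.*

### 3.1 PROOF

In Sections 3 and 4, *w.h.p.* means with probability $1-O(e^{-4\Lambda})$. We use Chernoff bounds, which also hold for sampling without replacement [Hoeffding, 1963], and two further standard inequalities.

- **(G)** [Laurent and Massart, 2000, Lemma 1] If $g\sim\mathsf N(0,\Gamma)$, then w.h.p.
$$\operatorname{tr}\Gamma-4\sqrt{\Lambda\|\Gamma\|\operatorname{tr}\Gamma}\le\|g\|^2\le2\operatorname{tr}\Gamma+12\Lambda\|\Gamma\|.$$
- **(B)** [Pinelis, 1994] If $\xi_b$ are independent centered vectors in a Euclidean space with $\|\xi_b\|\le K$ and $\sum_b\mathbb E\|\xi_b\|^2\le V$, then w.h.p. $\|\sum_b\xi_b\|\lesssim\sqrt{\Lambda V}+\Lambda K$.

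Both of our algorithms are scale invariant, so in Sections 3 and 4 we take $\|\mathbf B^*\|_{\rm F}=1$. Then $\|\mathbf B^*\|^2\le1/r$ and $\sigma^2\le1/(sm)$. Each $y_i$ has covariance $\Sigma=\mathbf B^{*\top}\mathbf B^*+\sigma^2\mathbf I$, and

$$\operatorname{tr}\Sigma\le\kappa,\qquad\|\Sigma\|\le\mu,\qquad\operatorname{tr}\Sigma^2\le2\nu. \tag{2}$$

**Lemma 3.** *For $\eta\in(0,1/16]$ there is $C_\eta$ with the following property. Let $C_\eta\Lambda\mu\le f\le1$, fix $i$ and $j$, and put $J=\pi^*(i)$. Then w.h.p. $\operatorname{tr}\mathbf P\le2fp$, $\|u_j\|^2\le5f$, and*

$$\langle u_j,y_i\rangle\ge f/4\ \text{ if } j=J,\qquad |\langle u_j,y_i\rangle|\le\eta f\ \text{ if } j\ne J.$$

*Proof.* The quantity $\|\mathbf P\mathbf B^*\|_{\rm F}^2$ has mean $f$ and is a sum of independent terms in $[0,1/r]$. Since $fp\ge fr\ge C_\eta\Lambda$, w.h.p. it lies in $[f/2,2f]$ and $\operatorname{tr}\mathbf P\le2fp$.

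Condition on such a $\mathbf P$. The covariance of $u_j$ has trace $\|\mathbf P\mathbf B^*\|_{\rm F}^2$ and norm at most $1/r$. By (G), $f/3\le\|u_j\|^2\le5f$ w.h.p.

Put $y'=y_i$ if $j\ne J$, and $y'=y_i-u_J=\mathbf B^{*\top}(\mathbf I-\mathbf P)x_J+w_i$ if $j=J$. In both cases $y'$ is a centered Gaussian vector, independent of $u_j$, with covariance at most $\Sigma$. Hence $|\langle u_j,y'\rangle|\lesssim\sqrt{\Lambda\mu f}$ w.h.p. This is at most $\eta f$ for large $C_\eta$, and both claims follow. ∎

Theorem 2 follows by taking $\eta=1/16$ and a union bound over the at most $n^2\le e^{2\Lambda}$ pairs $(i,j)$.

## 4 NON-ORACLE CASE ESTIMATOR

When $\mathbf B^*$ is unknown, Zhang and Li's score for candidate $j$ can be written as $\sum_l\langle y_l,y_i\rangle\langle x_j,x_l\rangle$. We change it in three ways.

First, we drop the term $l=j$, whose factor $\|x_j\|^2\approx p$ is much larger than the others. Second, we replace $\langle y_l,y_i\rangle$ by its sign, so that rows sharing their source with $y_i$ receive no extra weight. Third, we restrict the sum and both inner products to random subsets. The columns of $\mathbf Y$ can have very different variances, so a few pilot rows set their sampling probabilities.

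> **Algorithm 2** (non-oracle estimator).
>
> **Input:** access to $\mathbf X$ and $\mathbf Y$, and parameters $f\in(0,1]$, $N\le n$, $t\in(0,\infty]$ and $\Lambda$.
>
> 1. If $t=\infty$ or $\Lambda<\log m$, put $\mathcal A=\emptyset$ and $\mathbf D=\mathbf I_m$. Otherwise read a uniformly random set $\mathcal A$ of $n_0=\lceil C_0\Lambda\rceil$ rows of $\mathbf Y$, where $C_0=C_0(\alpha)$ is a large constant, and put
> $$\psi_b=\min\Big\{1,\ \Lambda t\,\frac{\sum_{l\in\mathcal A}\mathbf Y_{lb}^2}{\sum_{l\in\mathcal A}\|y_l\|^2}\Big\},\qquad b\in[m].$$
> Let $\mathbf D$ be diagonal. Independently over $b$, set $\mathbf D_{bb}=1/\psi_b$ with probability $\psi_b$, and $\mathbf D_{bb}=0$ otherwise.
> 2. Draw $\mathbf P$ as in Algorithm 1, and a uniformly random set $R\subset[n]$ of size $N$.
>
> **Output:** for each $i\in I$, with $\varepsilon_l=\operatorname{sign}\langle y_l,\mathbf Dy_i\rangle\in\{\pm1\}$,
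> $$\widehat\pi(i)=\operatorname{argmax}_jS_j,\qquad S_j=\sum_{l\in R\setminus\{j\}}\varepsilon_l\langle\mathbf Px_j,x_l\rangle .$$

### 4.1 MAIN RESULTS FOR NON-ORACLE ESTIMATOR

**Theorem 4.** *For every $\alpha\in(0,1)$ there is $C_1$ such that the following holds for every instance in $\mathcal P$ and every $\Lambda$ with*

$$\log n\le\Lambda\le\frac1{C_1\theta}. \tag{3}$$

*(a) With $(f,N,t)=(1,n,\infty)$, Algorithm 2 is correct for all $i\in I$ with probability at least $1-e^{-\Lambda}$.*

*(b) The same is true with*

$$f=\min\Big\{1,\ C_1\Lambda\theta+\Lambda\sqrt{\frac{\tau}{np}}\Big\},\qquad N=\min\{n,\lfloor\kappa p\rfloor\},\qquad t=\frac{C_1\Lambda\kappa^2p}{Nf}. \tag{4}$$

*If also $\Lambda\ge\log m$, then on the same event the number of entries read is*

$$O\big(\Lambda\,(m+np\,\theta+\sqrt{np\,\tau}+\Lambda\tau)\big), \tag{5}$$

*and the number of arithmetic operations per target row obeys the same bound.*

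Part (a) has no tuning parameters. Part (b) uses the lower bounds $r,s,\alpha$. Taking $\Lambda=L$ and stopping the algorithm if it exceeds (5), we can combine it with Theorem 1.

**Corollary 5.** *Assume $s\le s_0$, $r\le\min(p,m)/20$, $m\lesssim n+p$ and $C_1L\theta\le1$. The least budget $Q$ that allows recovery of $\pi^*|_I$ with probability at least $1/2$ on all of $\mathcal P$ satisfies*

$$Q^*/L^4\lesssim Q\lesssim L^2Q^*.$$

Here the term $m$ in (5) is absorbed because $np\theta\ge p(n+p)/r\ge n+p$.

**Remark 6.** Take constant SNR and $n\ge p$. For one row,

$$Q^*\asymp\frac{np}{\min(r,\sqrt n)}.$$

Thus the saving over reading $\mathbf X$ grows with the stable rank until $r\approx\sqrt n$, after which the cost of learning the signal dominates. Up to $p$ rows can be matched from the same order of entries. For the whole selection matrix, $Q^*\asymp np/\min(r,\sqrt p)$. If $n\asymp p\asymp m\asymp r$, then $n^{3/2+o(1)}$ of the order $n^2$ entries are necessary and sufficient.

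**Comparison with prior work.** The hypotheses of Theorem 4 in Zhang and Li [2023a] give $\theta\asymp1/r\ll1/\log^4n$, so they imply (3) for all $\Lambda$ between $\log n$ and a constant multiple of $r$. Part (a) then replaces their failure probability $c_0p^{-c_1}+c_2n^{-c_3}$ by $e^{-cr}$. In general, (3) can be met as soon as

$$r\gtrsim\log n,\qquad n\gtrsim\frac{p\log n}{r},\qquad \mathsf{SNR}\gtrsim\frac{\log n}m+\sqrt{\frac{p\log n}{nm}} .$$

These conditions allow $n\ll p$ and vanishing SNR. In the range of Theorem 1 they are necessary up to logarithms. Zhang and Li conjectured that their requirement $r\gg\log^4n$ is an artifact of the proof. We remove it for a modified greedy score and make no claim about the original score.

### 4.2 PROOF OF THEOREM 4

Put $\eta=\alpha/128$. We fix $C_0$ first and $C_1$ last. Until the final count of entries, implicit constants do not depend on $C_1$.

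Both parameter choices satisfy

$$\Lambda\max\Big\{\mu,\ \frac\kappa t,\ \frac pN\Big(\nu+\frac{\kappa^2}t\Big)\Big\}\le\frac{3f}{C_1},\qquad N\ge C_1\Lambda,\qquad t\ge C_1\Lambda. \tag{6}$$

Indeed, (3) gives $f\ge C_1\Lambda\theta$, $p\ge r\ge C_1\Lambda$ and $n\ge C_1\Lambda p/r\ge C_1\Lambda$. This settles case (a). In case (b), use also $N\le\kappa p$, the definition of $t$, and $p\nu/N\le\max(p\nu/n,2\nu/\kappa)\le2\theta$.

In particular Lemma 3 applies. Fix a target $i$, and write $J=\pi^*(i)$, $y=y_i$ and $z=\mathbf Dy$. By (G), (2) and $\Lambda\mu\le1$, w.h.p.

$$\|y_l\|^2\lesssim\kappa\ \text{ for each fixed } l,\qquad y^\top\Sigma y\lesssim\nu+\Lambda\mu^2\lesssim\nu. \tag{7}$$

**Stage I: sampling the columns of $\mathbf Y$.** We show that for each $j\neq J$, w.h.p.

$$\langle u_J,z\rangle\ge f/8,\qquad|\langle u_j,z\rangle|\le2\eta f,\qquad z^\top\Sigma z\lesssim\nu+\kappa^2/t. \tag{8}$$

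If no pilot is used, then $z=y$ and (8) follows from Lemma 3 and (7). So assume that a pilot is used, in which case $\Lambda\ge\log m$.

For large $C_0$, w.h.p. $\mathcal A$ contains at least $\alpha n_0/2$ fixed points of $\pi^*$. Their responses are i.i.d. $\mathsf N(0,\Sigma)$. By (G), $\sum_{l\in\mathcal A}\mathbf Y_{lb}^2\ge\alpha n_0\Sigma_{bb}/4$ w.h.p. for each $b$. By (7), $\sum_{l\in\mathcal A}\|y_l\|^2\lesssim n_0\kappa$. Columns with $\Sigma_{bb}=0$ vanish and can be ignored. For the others,

$$\psi_b=1\qquad\text{or}\qquad\frac1{\psi_b}\lesssim\frac{\kappa}{\Lambda t\,\Sigma_{bb}}. \tag{9}$$

Given $\mathbf P$, the coordinates $y(b)$ and $u_j(b)$ are centered Gaussians of variance at most $\Sigma_{bb}$. So w.h.p. both are $O(\sqrt{\Lambda\Sigma_{bb}})$.

Condition on the data, $\mathbf P$ and $\mathcal A$, with all these bounds in force. The coordinates of $z-y$ are then independent and centered. The $b$th one vanishes if $\psi_b=1$. Otherwise it is bounded by $|y(b)|/\psi_b$ and has variance at most $y(b)^2/\psi_b$.

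For any $j$, including $J$, expand $\langle u_j,z-y\rangle$ over $b$. By (9), its terms are $O(\kappa/t)$ and its variance is $O(\kappa\|u_j\|^2/t)$. By (B) and (6), w.h.p.

$$|\langle u_j,z-y\rangle|\lesssim\sqrt{\Lambda\kappa f/t}+\Lambda\kappa/t\lesssim f/\sqrt{C_1}.$$

This is at most $\eta f$ for large $C_1$.

Next expand $\Sigma^{1/2}(z-y)$ over $b$. Column $b$ of $\Sigma^{1/2}$ has norm $\sqrt{\Sigma_{bb}}$. So the terms have norm $O(\kappa/(\sqrt\Lambda\,t))$, and their second moments sum to $O(\kappa\|y\|^2/(\Lambda t))$. By (B), (7) and $t\ge\Lambda$, w.h.p.

$$\|\Sigma^{1/2}(z-y)\|\lesssim\kappa/\sqrt t+\kappa\sqrt\Lambda/t\lesssim\kappa/\sqrt t .$$

Together with Lemma 3 and (7), these two bounds prove (8).

**Stage II: comparing $S_j$ with the oracle score.** Fix any $j$ and put $g=\mathbf Px_j$. By (G), $\|g\|^2\lesssim fp$ w.h.p. Define

$$E=\{i,j,J\}\cup\mathcal A\cup\pi^*(\mathcal A),\qquad |E|\le2n_0+3\lesssim\Lambda .$$

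Let $\mathcal F$ be generated by the algorithm's internal randomness and by $(x_l,w_l)_{l\in E}$. Here $\mathbf D$ is realized by comparing the $\psi_b$ with independent uniform variables. Both $g$ and $z$ are $\mathcal F$-measurable.

Split $R\setminus\{j\}$ into its part $R_0$ inside $E$, the fixed points $R_1$ outside $E$, and the mismatched indices $R_2$ outside $E$.

*The set $R_0$.* Given only $x_j$ and the internal randomness, the variables $\langle g,x_l\rangle$, $l\in R_0$, are i.i.d. $\mathsf N(0,\|g\|^2)$. By Cauchy–Schwarz and (G), whatever the signs are, w.h.p.

$$\Big|\sum_{l\in R_0}\varepsilon_l\langle g,x_l\rangle\Big|\le\sqrt N\Big(\sum_{l\in R_0}\langle g,x_l\rangle^2\Big)^{1/2}\lesssim\|g\|\sqrt{N\Lambda}.$$

*The set $R_2$.* Join $l$ to $\pi^*(l)$ whenever both lie in $R_2$. Every subgraph has no more edges than vertices, so it has a vertex of degree at most two. The graph is therefore 3-colorable, however large the multiplicities of $\pi^*$ are.

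A color class $V$ is disjoint from $\pi^*(V)\cup E$. Conditioning on everything except $(x_l)_{l\in V}$ thus fixes $g$ and $(\varepsilon_l)_{l\in V}$, and the sum over $V$ is exactly $\mathsf N(0,|V|\,\|g\|^2)$. Hence $R_2$ also contributes $O(\|g\|\sqrt{N\Lambda})$ w.h.p.

*The set $R_1$.* W.h.p. $|R_1|\ge\alpha N/2-|E|\ge\alpha N/4$. On the event (8) we have $\mathbf B^*z\ne0$, so $z^\top\Sigma z>0$. Given $\mathcal F$, the pairs $(\langle y_l,z\rangle,\langle g,x_l\rangle)$, $l\in R_1$, are i.i.d. centered Gaussian. Their variances are $z^\top\Sigma z$ and $\|g\|^2$, and their covariance is $\langle u_j,z\rangle$. Regressing the second coordinate on the first gives

$$\mathbb E\big[\varepsilon_l\langle g,x_l\rangle\mid\mathcal F\big]=A\langle u_j,z\rangle,\qquad A=\sqrt{2/\pi}\,(z^\top\Sigma z)^{-1/2}.$$

Each summand has absolute value $|\langle g,x_l\rangle|$, so its sub-Gaussian norm is $O(\|g\|)$. The sum is therefore within $O(\|g\|\sqrt{N\Lambda})$ of its conditional mean w.h.p.

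Adding the three parts, w.h.p.

$$S_j=A\,N_j\langle u_j,z\rangle+O\big(\sqrt{fpN\Lambda}\big)\qquad\text{with}\quad \alpha N/4\le N_j\le N. \tag{10}$$

**Stage III: conclusion and cost.** By (8) and (10), for $j\ne J$,

$$S_J-S_j\ge ANf\Big(\frac\alpha{32}-2\eta\Big)-O\big(\sqrt{fpN\Lambda}\big)=\frac{\alpha}{64}ANf-O\big(\sqrt{fpN\Lambda}\big).$$

By (8) and (6),

$$\frac{(ANf)^2}{fpN\Lambda}\gtrsim\frac{Nf}{p\Lambda(\nu+\kappa^2/t)}\ge\frac{C_1}3 .$$

So $S_J>S_j$ once $C_1$ is large.

Over all targets and candidates we have used $O(n^2)$ events, and $O(nm)$ more when $\Lambda\ge\log m$. The total failure probability is $O(e^{-2\Lambda})\le e^{-\Lambda}$.

It remains to count entries under (4) with $\Lambda\ge\log m$. Since $\sum_b\psi_b\le\Lambda t$, w.h.p. $\mathbf D$ has at most $2\Lambda t$ nonzero entries. The algorithm then reads at most

$$n_0m+2fnp+2\Lambda t(N+k)$$

entries. We have $fnp\lesssim\Lambda(np\theta+\sqrt{np\tau})$. Also $k/N\le1+2k/(\kappa p)$ and $1/f\le1+\Lambda^{-1}\sqrt{np/\tau}$, so

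$$\Lambda t(N+k)\lesssim\Lambda^2\tau/f\le\Lambda^2\tau+\Lambda\sqrt{np\tau}.$$

This proves (5).

For a given target, compute the signs and the vector $\sum_{l\in R}\varepsilon_l\mathbf Px_l$ once. Take its inner product with each $\mathbf Px_j$, and subtract the term $l=j$ if it is present. This takes time linear in the count above. The sampling takes $O(n+p+m)$ further steps, which (5) absorbs. ∎

## 5 PROOF OF THE LOWER BOUND

An adaptive estimator can look at a candidate row and then decide which parts of the signal to learn. The next lemma shows that the information so gained is still controlled by the product of the two budgets.

### 5.1 A RESAMPLING LEMMA

Call $\Phi:\mathbb R^p\to\mathbb R$ *$\gamma$-additive* if $\Phi(v)=\sum_a\phi_a(v_a)$ with each $\phi_a$ being $\gamma$-Lipschitz.

**Lemma 7.** *Let $\mathcal G$ be a family of $K$ functions that are $\gamma$-additive. Let $F_e$ be finitely many functions with*

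$$|F_e(v)-F_e(v')|\le\max_{\Phi\in\mathcal G}|\Phi(v)-\Phi(v')|\qquad\text{for all }e,v,v'. \tag{11}$$

*Let $x,x'\sim\mathsf N(0,\mathbf I_p)$ and $\xi_e\sim\mathsf N(0,1)$ be independent. A procedure adaptively reads at most $q$ of the observations $O_e=F_e(x)+\xi_e$ and at most $\ell$ coordinates of a displayed vector. Then the total variation distance between its transcripts when $x$ is displayed and when $x'$ is displayed is*

$$O\big(\gamma\sqrt{q\ell\log(2Kp)}\big).$$

*Proof.* We may assume that the procedure is deterministic and never repeats a request. We use one consequence of the maximal inequality for exponential supermartingales. Suppose $K$ martingales start at zero and have conditionally sub-Gaussian increments, with variance proxies summing to at most $V$ on every path. Then the largest square among them, over all times, has expectation $O(V\log 2K)$.

Consider four experiments. Each keeps a hidden state $v$, initially $\mathsf N(0,\mathbf I_p)$, and answers a request for $O_e$ by $F_e(v)$ plus fresh standard noise. On a request for coordinate $a$, it draws fresh standard normals $g,g'$ and acts as follows.

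| Experiment | Answer | Change of state |
|---|---|---|
| $H_1$ | $v_a$ | none |
| $H_2$ | $g$ | $v_a\leftarrow g$ |
| $H_3$ | $g$ | $v_a\leftarrow g'$ |
| $H_4$ | $g$ | none |

The lemma compares $H_1$ with $H_4$.

*From $H_1$ to $H_2$.* We track the divergence $\mathrm{KL}(H_1\|H_2)$ between the joint laws of the transcript $T$ and the current state. A request for an observation applies the same Markov kernel in both experiments, so it does not increase the divergence.

At a request for coordinate $a$, first discard $v_a$, which does not increase it either. Given $T$ and the other coordinates, the answer equals the new $v_a$ in both experiments. Under $H_2$ it is standard normal. Under $H_1$ its density $\rho$ relative to $\mathsf N(0,1)$ is proportional to

$$\exp\Big(-\tfrac12\sum_{e\text{ read}}(O_e-F_e(v))^2\Big).$$

Adaptivity adds no factor here, because each request is a function of the earlier transcript.

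The Gaussian logarithmic Sobolev inequality [Gross, 1975] bounds the divergence of this law from $\mathsf N(0,1)$ by $\frac12\mathbb E[((\log\rho)')^2]$, with the expectation taken under this law. By the chain rule, the step therefore costs at most $\frac12Z_a^2$ in $H_1$-expectation, where

$$Z_a=\sum_{e\text{ read}}\xi_e\,\partial_aF_e(x).$$

By (11), these derivatives exist almost surely and are at most $\gamma$ in absolute value. Given $x$, each $Z_a$ evolves as a martingale with Gaussian increments of total variance at most $q\gamma^2$. There are at most $\ell$ coordinate requests, so the final divergence is at most

$$\tfrac\ell2\,\mathbb E\max_{a,\,\text{time}}Z_a^2\lesssim q\ell\gamma^2\log2p .$$

*From $H_4$ to $H_3$.* The same argument bounds $\mathrm{KL}(H_4\|H_3)$. The answer is independent noise in both experiments. The new $v_a$ has relative density $\rho$ under $H_4$ and is standard normal under $H_3$.

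*From $H_2$ to $H_3$.* Keep two states $v,v'$ with a common initial value. At a coordinate request, set $v_a\leftarrow g$ and $v'_a\leftarrow g'$, and answer $g$. Experiment $H_2$ produces observations from $v$, and $H_3$ produces them from $v'$. By the chain rule and (11), the divergence between the laws of the entire histories is

$$\tfrac12\,\mathbb E_{H_2}\sum_{e\text{ read}}\big(F_e(v)-F_e(v')\big)^2\le\tfrac q2\,\mathbb E_{H_2}\max_{\Phi,\,\text{time}}\big(\Phi(v)-\Phi(v')\big)^2,$$

where each term uses the states at the time of its request. Now $\Phi(v)-\Phi(v')$ is a martingale with at most $\ell$ nonzero increments $\phi_a(g)-\phi_a(g')$. Each is conditionally sub-Gaussian with variance proxy $2\gamma^2$. The divergence is thus $O(q\ell\gamma^2\log2K)$.

Pinsker's inequality and the triangle inequality finish the proof. ∎

### 5.2 PROOF OF THEOREM 1

**Stage I: reduction to one candidate.** Let $M=\lfloor(1-\alpha)n/5\rfloor\ge100$. Choose $I'\subset I$ of size $k'=\min(k,M)\gtrsim k$, and a set $\mathcal C$ of $2M$ indices disjoint from $I'$.

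All remaining indices, of which there are at least $2M$, are fixed points of $\pi^*$. Map $\mathcal C$ injectively into these fixed points in a prescribed way. Map $I'$ into $\mathcal C$ by a uniformly random injection. Then $h\le3M\le(1-\alpha)n$.

Independently, draw $(\mathbf B^*,\sigma)$ from a prior that meets the constraints of $\mathcal P$ with probability at least $0.99$. The priors are specified in Stage II. Put

$$\ell=\min(p,100Q/M),\qquad q_0=\min(m,100Q/k'),\qquad q_1=\min(nm,Q).$$

For some $i\in I'$, the expected number of entries read in $y_i$ is at most $Q/k'$. Abort the estimator if it tries to read more than $q_0$ of them. By Markov's inequality it still finds $\pi^*(i)$ with probability at least $0.48$. Fix $\pi^*$ on $I'\setminus\{i\}$ so that this remains true. Then $\pi^*(i)$ is uniform on a set $\mathcal C'$ of at least $M$ indices that no other response uses.

Let $\mathbb P_j$ be the law given $\pi^*(i)=j$. Let $\mathbb P_0$ be the law in which $y_i$ is generated from an extra Gaussian row not contained in $\mathbf X$. Let $\mathcal E_j$ be the event that the estimator outputs $\widehat\pi(i)=j$ or reads more than $\ell$ entries of $x_j$.

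On every run at most $1+M/100$ of these events occur. So the average of $\mathbb P_0(\mathcal E_j)$ over $\mathcal C'$ is at most $0.02$, while that of $\mathbb P_j(\mathcal E_j)$ is at least $0.48$. Pick $j$ with a difference of at least $0.46$, and stop the estimator just before it exceeds $\ell$ entries of $x_j$. Writing $x$ for the row that generates $y_i$, we have shown:

> $(\ast)$ Some procedure reads at most $\ell$ entries of $x_j$, at most $q_0$ entries of $y_i$ and at most $q_1$ entries of $\mathbf Y$. It distinguishes $x_j=x$ from $x_j=x'$, an independent copy, with advantage at least $0.46$. All other responses are generated by rows of $\mathbf X$ other than $x_j$.

**Stage II: four bounds.** Let $\lambda=C\sqrt L$ with $C$ large. Each truncation below changes the data with probability at most $0.01$, and the listed bounds on the conditioned variables fail with probability at most $0.01$. This follows from Gaussian tails and a union bound. An advantage of at least $0.4$ therefore survives in $(\ast)$.

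We also use standard estimates for a $p\times d$ matrix with i.i.d. $\mathsf N(0,1/p)$ entries and $\min(p,d)\ge18$ [Vershynin, 2018]. With probability at least $0.99$, its squared Frobenius norm is at least $d/2$ and its squared operator norm is at most $9\max(p,d)/p$. Its stable rank is then at least $\min(p,d)/18$.

*(i) Reading the target row.* Let all $m$ columns $\beta_b$ of $\mathbf B^*$ be i.i.d. $\mathsf N(0,\mathbf I/p)$, and let $\sigma^2=1/(2s)\asymp\kappa$. This prior is admissible by the preceding estimates.

Condition on everything except $x$, $x'$ and $w_i$, with all $|\mathbf B^*_{ab}|\le\lambda/\sqrt p$. Lemma 7 applies to $F_b(x)=\langle\beta_b,x\rangle/\sigma$ with $\gamma=\lambda/(\sigma\sqrt p)$ and $q=q_0$. By $(\ast)$,

$$q_0\,\ell\gtrsim\kappa p/L^2. \tag{12}$$

*(ii) Learning the signal.* Keep the same prior, but generate it in another way. Put $\sigma_0=\sigma/\sqrt2$ and $\omega=(\|x\|^2/p+\sigma_0^2)^{1/2}$. Take independent $\tilde\beta_b\sim\mathsf N(0,\mathbf I/p)$ and standard normals $\tilde w_b,\zeta_b,w'_b$, and set

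$$\delta_b=\zeta_b-\frac{\langle x,\tilde\beta_b\rangle+\sigma_0\tilde w_b}{\omega},\qquad\beta_b=\tilde\beta_b+\frac{\delta_b}{p\,\omega}\,x,\qquad w''_b=\tilde w_b+\frac{\sigma_0\delta_b}{\omega}.$$

The vector $(\sqrt p\,\beta_b,w''_b)$ arises from the standard Gaussian vector $(\sqrt p\,\tilde\beta_b,\tilde w_b)$ by replacing its component along the unit vector $(x/\sqrt p,\sigma_0)/\omega$ with $\zeta_b$. It is therefore standard Gaussian for every $x$, and hence independent of $x$. With $\mathbf W_{ib}=\sigma_0(w'_b+w''_b)$ we recover exactly the model in (i).

For $l\ne i$ put $U_l=\langle x_{\pi^*(l)},x\rangle/\sqrt p$, and put $V_b=\langle\tilde\beta_b,x\rangle$. Then

$$\mathbf Y_{ib}=\omega\zeta_b+\sigma_0w'_b,\qquad \mathbf Y_{lb}=\langle x_{\pi^*(l)},\tilde\beta_b\rangle+\frac{U_l}{\sqrt p}\Big(\frac{\zeta_b}\omega-\frac{V_b+\sigma_0\tilde w_b}{\omega^2}\Big)+\mathbf W_{lb}. \tag{13}$$

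In this representation every entry of $\mathbf Y$ depends only weakly on $x$.

Condition on $\tilde\beta,\tilde w,\zeta$ and on the rows of $\mathbf X$ other than $x_j$. We may assume that the entries of $\sqrt p\,\tilde\beta$ and of all the other conditioned variables are at most $\lambda$ in absolute value. In (13), clip $U_l$ and $V_b$ to $[-\lambda,\lambda]$, and replace $\|x\|^2/p$ inside $\omega$ by

$$H=p^{-1}\sum_a\min\big(x(a)^2,\lambda^2\big).$$

Since $\omega\ge\sigma_0\gtrsim1$ and $\lambda\lesssim\sqrt p$, differentiating (13) shows that a change of $x$ changes each conditional mean by at most a constant times

$$\frac\lambda\sigma\Big(\frac{|\Delta U_l|}{\sqrt p}+\frac{|\Delta V_b|}{\sqrt p}+|\Delta H|\Big).$$

Here $U_l$ and $V_b$ may be taken unclipped, because clipping is 1-Lipschitz. The functions $U_l/\sqrt p$, $V_b/\sqrt p$ and $H$ are $(2\lambda/p)$-additive.

Divide each entry by its remaining noise level, $\sigma_0$ or $\sigma$. Then (11) holds with $\gamma\asymp\lambda^2/(\sigma^2p)$ and $K\le n+m$. Lemma 7 with $q=q_1$ gives

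$$q_1\,\ell\gtrsim\kappa^2p^2/L^3. \tag{14}$$

*(iii) A known signal of low rank.* Let $\sigma=0$ and $d=\lceil r\rceil$. Take $d$ disjoint blocks of $w=\lfloor p/d\rfloor\ge10$ coordinates. Let $d$ columns of $\mathbf B^*$ be their indicator vectors and let the other columns vanish. The stable rank is $d$.

Suppose $\ell\le w/2$, and reveal $y_i$, which lists the block sums of $x$. The data other than $y_i$ and $x_j$ are independent of $(x,x')$. By exchangeability, we may suppose that each block of $x_j$ is read in a fixed order.

Consider a request in a block with $u\ge w/2$ unread entries. If $x_j=x$, the sum $Z$ of these entries is known, and the answer is $\mathsf N(Z/u,1-1/u)$. If $x_j=x'$, the answer is $\mathsf N(0,1)$. The divergence between these laws is at most $(Z^2+1)/u^2$.

Under $x_j=x$, the variable $Z/\sqrt u$ is one of at most $p$ fixed standard Gaussian variables, whose largest square has mean $O(L)$. The total divergence is thus $O(\ell L/w)$. By Pinsker's inequality and $(\ast)$,

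$$\ell\gtrsim p/(rL). \tag{15}$$

This bound is trivially true when $\ell>w/2$.

*(iv) An unknown signal of low rank.* We claim that

$$\ell\gtrsim p^2/(nrL^4). \tag{16}$$

For $n>p/4$ this follows from (15), so let $n\le p/4$. Take $\sigma=0$. Let $d=\lceil18r\rceil\le\min(p,m)$ columns $\beta_b$ be i.i.d. $\mathsf N(0,\mathbf I/p)$, and let the others vanish.

Let $o_1,\dots,o_{n-1}$ be the Gram–Schmidt basis of the rows of $\mathbf X$ other than $x_j$. Each $o_l$ is uniform on the sphere. Let $\bar\beta_b$ be the projection of $\beta_b$ onto their span. These rows and projections determine every response except $y_i$. Given them and $x$, the $d$ nonzero entries $\mathbf Y_{ib}$ are independent with law

$$\mathsf N\big(\langle\bar\beta_b,x\rangle,\ \Omega\big),\qquad\Omega=p^{-1}\Big(\|x\|^2-\sum_l\langle o_l,x\rangle^2\Big).$$

The variable $p\,\Omega$ is chi-square with at least $3p/4$ degrees of freedom. After a truncation we may therefore write

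$$\mathbf Y_{ib}=\langle\bar\beta_b,x\rangle+\big(\max(\bar\Omega,\tfrac12)-\tfrac14\big)^{1/2}\zeta_b+\tfrac12w'_b,\qquad\bar\Omega=H-p^{-1}\sum_l\min\big(\langle o_l,x\rangle^2,\lambda^2\big),$$

with independent standard normals $\zeta_b,w'_b$ and with $H$ as in (ii).

Condition on the other rows of $\mathbf X$, on $\bar\beta$ and on $\zeta$. We may assume $\|o_l\|_\infty\le\lambda/\sqrt p$, $\|\bar\beta_b\|_\infty\le\lambda^2\sqrt n/p$ and $|\zeta_b|\le\lambda$. A change $\Delta x$ then changes the mean of $\mathbf Y_{ib}$ by at most

$$|\langle\bar\beta_b,\Delta x\rangle|+\lambda|\Delta H|+\frac{2\lambda^2n}{p}\max_l|\langle o_l,\Delta x\rangle| .$$

Since $n\le p$, (11) holds with $\gamma\asymp\lambda^3\sqrt n/p$ and $K\le n+m$. Lemma 7 with $q=d$ gives (16).

**Stage III: combining the bounds.** The numbers $\ell,q_0,q_1$ are the same for all the priors. Insert $q_0\le m$ in (12) and $q_1\le nm$ in (14), and add (15) and (16). This gives

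$$\ell\gtrsim\frac p{L^4}\Big(\frac\kappa m+\frac{\kappa^2p}{nm}+\frac1r+\frac p{nr}\Big)=\frac{p\,\theta}{L^4}.$$

As $\ell\le p$, we get $\theta\lesssim L^4$. As $\ell\lesssim Q/n$, we get $Q\gtrsim np\theta/L^4$.

Next insert $q_0\lesssim Q/k$ in (12) and $q_1\le Q$ in (14). This gives $Q\ell\gtrsim p\tau/L^3$. The same two bounds on $\ell$ now yield $Q\gtrsim\tau/L^3$ and $Q^2\gtrsim np\tau/L^3$. All three terms of (1) are accounted for. ∎

## 6 CONCLUSION

A modified greedy rule recovers the correspondence for selection matrices under the single condition $\theta\log n\lesssim1$, provided a fixed positive fraction of the rows is in place. For $m\lesssim n+p$, the number of entries needed to match any prescribed set of rows is $Q^*$ up to logarithmic factors, so adaptive reading can save at most such factors over our estimator.

We have not determined the exact logarithmic factors, the optimal count when $m$ is much larger than $Q^*$, or the optimal dependence on $\alpha$ as $\alpha\to0$.
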